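# Randomization tests for peer effects when group formation is only approximately symmetric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutation tests for peer effects are exact when the mechanism that forms groups treats individuals with the same attribute symmetrically. Roommate requests, administrative discretion and homophily break this symmetry, and they make assignments dependent. In this paper, we assume only that exchanging two such individuals changes the probability of an assignment by at most a factor $\Gamma$. The design is otherwise unknown, and $\Gamma=1$ recovers the main theorem of Basse, Ding, Feller and Toulis. We characterize the possible conditional distributions of the exposures and give a test that is valid in finite samples for all of them. For linear statistics that compare two exposures on $n$ units, we find the worst-case null distribution up to a Berry–Esseen-type error. Our test attains this worst case asymptotically, using one random path of $O(n)$ swaps. For bounded, nondegenerate scores in balanced strata, it follows that Rosenbaum's sensitivity bound survives arbitrary dependence when there are $o(\sqrt n)$ strata. It can fail when the number of strata is of order $\sqrt n$.

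## 1 Introduction

Much of the credible evidence on peer effects comes from settings in which roommates, classmates or co-workers are assigned by lottery (Sacerdote, 2001; Li et al., 2019). The lottery, however, is often run by a housing office or a personnel department. Friends may be kept together, some combinations may be avoided, and these decisions may depend on characteristics that predict outcomes. A natural question is then what can be concluded about a peer effect when groups were formed only approximately at random.

The starting point is Theorem 1 of Basse et al. (2024). Suppose that the design is invariant under permutations of units with the same attribute and focal status, and that exposures and focal units are defined equivariantly. Their theorem shows that the exposure vector is then conditionally uniform on an orbit, which justifies a stratified permutation test even for non-sharp null hypotheses. They leave sensitivity analysis as an open direction.

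In this paper, we replace invariance by an inequality: one swap may change the probability of an assignment by a factor of at most $\Gamma$. Nothing else about the design is assumed or known. The main obstacle is that the worst-case $p$-value now solves a linear program with one variable for each of exponentially many exposure vectors.

Our first contribution is a test that avoids this program. It draws one random path of swaps through the observed exposures and compares the observation with the other points on that path. The test is valid in finite samples for any set of exposure values, any stratification and any statistic (Theorem 1).

Our second and main contribution is to solve the program asymptotically for pairwise hypotheses and linear statistics, including the difference in means. Among all the dependent designs that we allow, an explicit two-level distribution is least favorable, up to an error that we bound (Theorem 2). With suitable weights, the path test attains this worst case (Theorem 3). These results yield two thresholds for $n$ focal units with bounded, nondegenerate scores in balanced strata. Rosenbaum's bound keeps its level asymptotically with $o(\sqrt n)$ strata, and this condition cannot be improved. With that many strata, the uncorrected permutation test keeps its level if and only if $\Gamma-1=o(n^{-1/2})$.

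The paper connects two lines of work. The first develops conditional randomization tests under interference (Aronow, 2012; Athey et al., 2018; Basse et al., 2019; Puelz et al., 2022). Later work treats composite experiments (Xu and Basse, 2021), saturation designs (Liu et al., 2026) and large-sample inference for randomly formed groups (Fu et al., 2026). These papers take the design as known.

The second is sensitivity analysis for permutation tests (Rosenbaum, 1987). The closest results are those of Rosenbaum and Krieger (1990), who reduce the two-sample problem to ordered two-level distributions. See also Gastwirth et al. (2000) and Rosenbaum (2018) for strata, and Chiu and Kang (2025) for contingency tables. In this literature, assignments are independent before conditioning on their totals, so there is one unknown parameter per unit. For matched pairs, or for binary scores, elementary domination arguments extend the bounds to dependent assignments. For general scores we show that this extension is false in finite samples, and we give a sharp condition under which it holds asymptotically.

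Other approaches to approximate symmetry pay a penalty in total variation distance (Barber et al., 2023; Li et al., 2026). In our setting, the distance from the uniform distribution can tend to one for any fixed $\Gamma>1$.

Several of our tools have precedents. Running a chain in both directions from the data is due to Besag and Clifford (1989), who need a known null distribution. Hore et al. (2025) use one-sided comparisons of swaps on fixed pairs. Our condition on the design has the form of differential privacy (Dwork et al., 2006). The proof of Theorem 2 adapts the exchangeable pairs method of Stein (1986), with an inequality in place of detailed balance.

## 2 Setup and framework

### 2.1 Notation and null hypotheses

There are $N$ units, with attributes $A=(A_i)$ and random group labels $L\in\{1,\dots,K\}^N$. Potential outcomes are fixed, and the design $P(L)$ may depend on them. The exposure vector is $W=w^\ell(L)$, and the outcome of unit $i$ is $Y_i(W_i)$. Typically, $W_i$ is the multiset of attributes of the other members of $i$'s group. The vector $U=u^\ell(L)\in\{0,1\}^N$ marks the focal units.

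We consider two null hypotheses. The global null states that $Y_i(\cdot)$ is constant for every $i$, and all units are focal. The pairwise null states that $Y_i(\mathsf w_1)=Y_i(\mathsf w_2)$ for every $i$, and the focal units are those with $W_i\in\{\mathsf w_1,\mathsf w_2\}$. In either case, the null fixes the outcomes of the focal units once $U$ is given.

Fix a value $u$ of $U$. A *stratum* is a class of units sharing a value of $(A_i,u_i)$, and a *swap* is a transposition of two units in one stratum. The swaps generate the group $\mathbb S_{A,u}$ of permutations that fix $A$ and $u$. We write $\mathcal O$ for an orbit of exposure vectors under this group.

### 2.2 Approximate design symmetry

**Definition 1.** Let $\Gamma\ge1$. A distribution $\nu$ on label vectors or exposure vectors is *$\Gamma$-symmetric* if $\nu(\tau x)\le\Gamma\nu(x)$ for every vector $x$ and swap $\tau$. The set of $\Gamma$-symmetric distributions on $\mathcal O$ is denoted by $\mathcal P_\Gamma$.

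In the following examples, $P_0$ is a completely randomized design or one stratified by attribute.

**Example 1 (Individual bias).** For hidden covariates $\theta_i\in[0,1]$, let $P(L)\propto P_0(L)\,\Gamma^{\sum_i\theta_i1\{W_i=\mathsf w_2\}}$. This is Rosenbaum's model transferred to exposures. A swap exchanges two exposures and changes the exponent by at most one, so $P$ is $\Gamma$-symmetric.

**Example 2 (Preferences over groups).** Let $P(L)\propto P_0(L)\prod_{j=1}^K g_j(\{i:L_i=j\})$, where each $g_j$ is an unknown function of the group's membership with values in $[1,\sqrt\Gamma]$. These functions can encode friendships, conflicts and homophily in potential outcomes. A swap changes at most two factors, so $P$ is again $\Gamma$-symmetric.

### 2.3 Toy example and outline of the argument

Consider a stratum of four focal units with outcomes $(1,0,0,-1)$, two of which receive $\mathsf w_2$. Let $T$ be the total outcome of these two units. Define $\nu^*$ by giving weight $\Gamma$ to the pairs $\{1,2\}$ and $\{1,3\}$, and weight $1$ to the other four pairs. This distribution is $\Gamma$-symmetric, and it gives $T$ the mean $(\Gamma-1)/(\Gamma+2)$. Appendix A.6 shows that, for $\Gamma>1$, every distribution from Example 1 gives a strictly smaller mean. Dependence therefore matters.

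On a single path of swaps, by contrast, the worst case is simple: the probability grows by the factor $\Gamma$ at each step. We will condition on a random path and correct for the way it was selected. We will then choose the path so that this conditioning costs nothing asymptotically.

## 3 Valid tests in approximately symmetric designs

Fix a statistic $T$ and weights $k(w,w')\ge0$ on $\mathcal O$. We require that $k(w,w')>0$ only if $w'$ is obtained from $w$ by a swap and $T(w')>T(w)$. Both functions may depend on $u$, $\mathcal O$, covariates and the focal outcomes. Put

$$r^+(w)=\Gamma\sum_{w'}k(w,w'),\qquad r^-(w)=\sum_{w'}k(w',w).$$

**Procedure 1 (Path test).** Start from the observed exposure vector $w^{(0)}=W$.

1. For $t=0,1,\dots$, while $r^+(w^{(t)})>0$, draw $w^{(t+1)}$ with probability proportional to $k(w^{(t)},\cdot)$.
2. Independently, for $t=0,-1,\dots$, while $r^-(w^{(t)})>0$, draw $w^{(t-1)}$ with probability proportional to $k(\cdot,w^{(t)})$.
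3. Along the resulting path, set $\omega_0=1$ and $\omega_{t+1}/\omega_t=r^+(w^{(t)})/r^-(w^{(t+1)})$.
4. Draw $\xi$ uniformly from $[0,1]$ and report
$$\mathrm{pval}=\frac{\xi\omega_0+\sum_{t>0}\omega_t}{\sum_t\omega_t}.$$

The path is finite because $T$ increases strictly along it.

**Theorem 1.** *Suppose that the event $\{U=u,\ W\in\mathcal O\}$ has positive probability and that:*

- *(a) $P(L)$ is $\Gamma$-symmetric;*
- *(b) $w^\ell(\pi L)=\pi w^\ell(L)$ for all $L$ and all $\pi\in\mathbb S_{A,u}$;*
- *(c) $u^\ell(\pi L)=\pi u^\ell(L)$ for all $L$ and all $\pi\in\mathbb S_{A,u}$.*

*Then the following hold conditionally on this event.*

*(i) The distribution $\nu$ of $W$ belongs to $\mathcal P_\Gamma$. Every member of $\mathcal P_\Gamma$ arises from some design satisfying (a).*

*(ii) Under the null hypothesis, $\Pr(\mathrm{pval}\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$. If $\nu(w')=\Gamma\nu(w)$ whenever $k(w,w')>0$, then $\mathrm{pval}$ is exactly uniform.*

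When $\Gamma=1$, Condition (a) is invariance under $\mathbb S_{A,u}$, and $\mathcal P_1$ contains only the uniform distribution. Part (i) then reduces to Theorem 1 of Basse et al. (2024). Their Lemma 1 verifies Conditions (b) and (c) for the multiset exposures and focal units of Section 2.1. If the conditions hold for every $u$, averaging gives unconditional validity. All proofs are in the Appendix.

## 4 Using approximate symmetry to construct sharp tests

By Theorem 1(i), the worst-case tail probability over all designs satisfying Condition (a) is

$$\bar p(t)=\max_{\nu\in\mathcal P_\Gamma}\nu(T\ge t).$$

The quantity $\bar p(T)$ is the smallest valid $p$-value that is a nonincreasing function of $T$. Indeed, any other such $p$-value $g(T)$ satisfies $\nu(T\ge t)\le\nu\{g(T)\le g(t)\}\le g(t)$. We now approximate this benchmark and show how to attain it.

### 4.1 Scores and the two-level distribution

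Consider the pairwise null. Code $\mathsf w_1$ as $0$ and $\mathsf w_2$ as $1$, and let $T(w)=\sum_iq_iw_i$, where the sum is over focal units and the scores $q_i$ are computed from focal outcomes. With $q_i=Y_i$, the difference in means is an increasing affine function of $T$ on each orbit. Ranks and regression residuals are also allowed.

A stratum with constant scores or constant exposures contributes a constant to $T$. We discard such strata, together with the non-focal units. This does not change the problem, since both taking marginals and taking products with uniform distributions preserve $\Gamma$-symmetry. Suppose that $S\ge1$ strata and $n$ units remain, and that stratum $s$ has $n_s$ units, of which $m_s$ have $w_i=1$.

**Assumption 1.** For fixed $\Gamma_0<\infty$ and $\delta>0$, we have $1\le\Gamma\le\Gamma_0$ and $\delta\le m_s/n_s\le1-\delta$ for every $s$.

For $\theta\in[0,1]^n$, Example 1 induces the distribution $Q_\theta(w)\propto\Gamma^{\sum_i\theta_iw_i}$ on $\mathcal O$. For $i\in s$, define $p_i(\theta)$ by

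$$\frac{p_i(\theta)}{1-p_i(\theta)}=\kappa_s\Gamma^{\theta_i},\qquad\text{with }\kappa_s\text{ chosen so that }\sum_{i\in s}p_i(\theta)=m_s.$$

Let $\theta^*$ maximize $\sum_iq_ip_i(\theta)$. Write $Q=Q_{\theta^*}$, $p_i=p_i(\theta^*)$ and $d_i=p_i(1-p_i)$, and set

$$\tilde q_s=\frac{\sum_{i\in s}d_iq_i}{\sum_{i\in s}d_i},\qquad \mu=\sum_iq_ip_i,\qquad \sigma^2=\sum_s\sum_{i\in s}d_i(q_i-\tilde q_s)^2.$$

At $\theta^*$, the derivative of the objective with respect to $\theta_i$ is $d_i(q_i-\tilde q_s)\log\Gamma$. Hence

$$\theta_i^*=1\ \text{ if }q_i>\tilde q_s,\qquad \theta_i^*=0\ \text{ if }q_i<\tilde q_s. \tag{1}$$

When $\Gamma=1$, every $\theta$ is a maximizer, and we choose one that satisfies (1). For given $\kappa_s$ the maximization is solved by sorting, so finding $\theta^*$ is a one-dimensional search in each stratum.

Finally, let $M$ be the largest range of the scores within a stratum, and define

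$$\varepsilon=\frac{SM}{\sigma},\qquad \eta=\varepsilon+\min\Big\{\Gamma-1,\frac{\varepsilon}{\Gamma-1}\Big\}\le\varepsilon+\sqrt\varepsilon,$$

with $\eta=\varepsilon$ when $\Gamma=1$. We call a sequence of scores *regular* if $M$ and $\sigma^2/n$ are bounded away from zero and infinity. In that case $\varepsilon\asymp S/\sqrt n$.

### 4.2 Main result: The worst-case null distribution

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$.

**Theorem 2.** *Under Assumption 1, there is a constant $C$, depending only on $\Gamma_0$ and $\delta$, such that for every real $z$,*

$$\bar\Phi(z)-C(1+|z|)\varepsilon\ \le\ Q(T\ge\mu+\sigma z)\ \le\ \bar p(\mu+\sigma z)\ \le\ \bar\Phi(z)+C(1+|z|)\eta .$$

The tails are monotone in $z$. Hence, if $\varepsilon\to0$, both converge to $\bar\Phi(z)$ uniformly in $z$, and the single distribution $Q$ is asymptotically least favorable at all levels. This holds although $T$ need not be approximately normal under other members of $\mathcal P_\Gamma$, a class that is closed under mixtures.

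For fixed $\Gamma$ and regular scores, the error is $O(S/\sqrt n)$. The order $n^{-1/2}$ cannot be improved for one stratum, because with binary scores $\bar p$ is constant between consecutive integers. Section 5.2 shows that the requirement $S=o(\sqrt n)$ cannot be improved either.

### 4.3 Weights that attain the worst case

Split stratum $s$ into its upper half $\{i:q_i>\tilde q_s\}$ and its lower half $\{i:q_i<\tilde q_s\}$. Both are nonempty, and units with $q_i=\tilde q_s$ belong to neither. We write $h$ for a half and $h'$ for the other half of the same stratum. Let $a_i=|q_i-\tilde q_s|$. Let $v_i=w_i$ in an upper half and $v_i=1-w_i$ in a lower half. Define

$$B_h=\sum_{i\in h}a_i,\qquad x_h(w)=\frac1{B_h}\sum_{i\in h}a_i(1-v_i),\qquad \rho_h=1+(\Gamma-1)x_h .$$

An *edge* $w\to w'$ swaps two units $i\in h$ and $j\in h'$ that have $v_i=v_j=0$ under $w$. It sets $v_i=v_j=1$ and raises $T$ by $a_i+a_j$. We give this edge the weight

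$$k(w,w')=a_ia_j\lambda_s(w'),\qquad \lambda_s=\frac12\Big(\frac1{B_h\rho_h}+\frac1{B_{h'}\rho_{h'}}\Big), \tag{2}$$

and give all other pairs weight zero. A path has at most $n/2$ edges. Each of the two terms in (2) is a function of $i$ times a function of $j$, so a step can be drawn in $O(n)$ operations. Given the $\tilde q_s$, the whole test takes $O(n^2)$ operations.

**Theorem 3.** *Under Assumption 1, Procedure 1 with the weights (2) has the following properties.*

*(i) If $\varepsilon\le1$, then every $w\in\mathcal O$ with $T(w)>\mu$ satisfies*
$$E(\mathrm{pval}\mid W=w)\le \frac{C\sigma}{T(w)-\mu},$$
*where $C$ depends only on $\Gamma_0$ and $\delta$.*

*(ii) If $\varepsilon\to0$, then $\mathrm{pval}\le\bar p(T)+o_P(1)$ under every sequence of distributions in $\mathcal P_\Gamma$.*

*(iii) Under $Q$, $\mathrm{pval}$ is exactly uniform. If also $\varepsilon\to0$, then $\mathrm{pval}=\bar p(T)+o_P(1)$.*

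Part (i) does not assume the null hypothesis. It shows that the test is consistent whenever $(T-\mu)/\sigma\to\infty$. Parts (ii) and (iii) show that finite-sample validity has no asymptotic cost relative to $\bar p(T)$. When $\Gamma=1$, $\bar p(T)$ is the permutation $p$-value of Basse et al. (2024), so the two tests agree asymptotically under the null.

## 5 Consequences for two existing tests

Fix $\alpha\in(0,1)$ and maintain Assumption 1. The *worst-case size* of a test is its largest rejection probability over $\mathcal P_\Gamma$.

### 5.1 The stratified permutation test

We first ask how much asymmetry the original procedure tolerates. Let $\bar q_s$ be the mean score in stratum $s$, and put

$$\Lambda=\frac{\Gamma-1}{\sigma}\sum_s\sum_{i\in s}|q_i-\bar q_s|.$$

**Corollary 1.** *Suppose that $\varepsilon\to0$. The worst-case size of the one-sided, level-$\alpha$ permutation test based on $T$ tends to $\alpha$ if and only if $\Lambda\to0$. It tends to one if $\Lambda\to\infty$.*

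For regular scores, $\Lambda\asymp(\Gamma-1)\sqrt n$.

### 5.2 Rosenbaum's bound

A standard sensitivity analysis would maximize over Example 1 only. It would reject when $p_R(T)\le\alpha$, where $p_R(t)=\max_\theta Q_\theta(T\ge t)$.

**Proposition 1.** *(i) If $\varepsilon\to0$, then $\sup_t|\bar p(t)-p_R(t)|\to0$, and this test has worst-case size at most $\alpha+o(1)$.*

*(ii) Fix $\Gamma>1$. Take one stratum with $2m$ units, $m$ of them exposed, in which $m$ scores equal one and the rest equal zero. Add $S-1\le m$ copies of the stratum in Section 2.3, and let $m\to\infty$. If $\liminf S/\sqrt n>0$, the limit inferior of the worst-case size exceeds $\alpha$. If $S/\sqrt n\to\infty$, the worst-case size tends to one.*

The scores in (ii) are regular. These strata arise in a group formation experiment with rooms of size two, in which every focal unit is paired with a partner from one of two additional attribute classes. Procedure 1 remains valid in this example.

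## 6 Discussion

Exact design symmetry can be weakened to a bound on the effect of one swap, while retaining finite-sample validity and fast computation. As in other sensitivity analyses, the analyst chooses $\Gamma$ and can report results over a range of values.

Our sharpness results are narrower than our validity result. They concern linear statistics for two exposures, balanced strata and $\varepsilon\to0$. We have not determined the worst-case distribution for statistics that use three or more exposure levels, or for experiments with very many small strata. Theorem 1 gives valid tests in both cases, but the best weights remain unknown.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Part (i).** For $w\in\mathcal O$, let $\mathbb L(w)=\{L:w^\ell(L)=w,\ u^\ell(L)=u\}$. By Conditions (b) and (c), a swap $\tau$ maps $\mathbb L(w)$ bijectively onto $\mathbb L(\tau w)$. Summing Condition (a) over $\mathbb L(w)$ gives $\nu(\tau w)\le\Gamma\nu(w)$.

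Conversely, the sets $\mathbb L(w)$ have a common positive size, and their union is invariant under swaps. Given $\nu\in\mathcal P_\Gamma$, spread the mass $\nu(w)$ uniformly over $\mathbb L(w)$. The resulting design satisfies (a) and induces $\nu$.

**Part (ii).** Under the null, $T$ and $k$ are fixed on the conditioning event. Also, $\nu$ is positive because swaps connect $\mathcal O$.

Let $y^0,\dots,y^m$ be a possible path, recorded without marking its starting point, and put $k_l=k(y^l,y^{l+1})$. Since $r^-(y^0)=r^+(y^m)=0$, this path can be generated from any of its points. The probability that $W=y^j$ and that this path is generated is

$$\nu(y^j)\prod_{l=j}^{m-1}\frac{\Gamma k_l}{r^+(y^l)}\ \prod_{l=0}^{j-1}\frac{k_l}{r^-(y^{l+1})}.$$

The ratio of this expression at $j+1$ to its value at $j$ is

$$\frac{\nu(y^{j+1})}{\Gamma\nu(y^j)}\cdot\frac{r^+(y^j)}{r^-(y^{j+1})}.$$

The first factor is at most one, and the second is the ratio of consecutive weights $\omega$. The normalized weights depend only on the unmarked path. Given the path, the position of $W$ is therefore smaller in likelihood ratio order, and hence stochastically smaller, than a position drawn from the normalized weights.

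For a position drawn from these weights, $\mathrm{pval}$ is a randomized tail probability and is uniform. For fixed $\xi$, it is nonincreasing in the position, which proves validity. If the first factor always equals one, the two distributions of the position coincide. ∎

### A.2 Three lemmas

In Sections A.2–A.4 we rescale the scores so that $\sigma=1$. This leaves the test unchanged and gives $\varepsilon=SM$. We assume $\varepsilon\le1$, since Theorem 2 is trivial otherwise. Positive constants $c$ and $C$, and those implicit in $O(\cdot)$, depend only on $\Gamma_0$ and $\delta$. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

The odds of $p_i$ are within a factor $\Gamma$ of $m_s/(n_s-m_s)$, so $c\le p_i\le1-c$. With $\sigma_h^2=\sum_{i\in h}a_i^2$, we then have

$$\sum_h\sigma_h^2\le C,\qquad \sigma_h^2\le MB_h .$$

Let $\psi(x)=\Gamma x/\{1+(\Gamma-1)x\}$, the map that multiplies odds by $\Gamma$. Let $x_h^0$ and $\rho_h^0$ be the values of $x_h$ and $\rho_h$ when $w$ is replaced by $p$. Then

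$$\psi(x^0_{h'})=1-x_h^0,\qquad B_h\psi'(x_{h'}^0)=B_{h'},\qquad B_h\rho_h^0=B_{h'}\rho_{h'}^0. \tag{A.1}$$

The first identity follows from (1). For the others, note that $d_i$ equals $d_h=x_h^0(1-x_h^0)$ throughout $h$, and that the definition of $\tilde q_s$ gives $B_hd_h=B_{h'}d_{h'}$. The second identity now follows from $\psi'=\psi(1-\psi)/\{x(1-x)\}$. The first identity also gives $\rho_h^0=(1-x_h^0)/x_{h'}^0=d_h/(x_h^0x_{h'}^0)$, which implies the third. In particular, $B_h\le\Gamma B_{h'}$.

Define the following functions of $w$:

$$Z=T-\mu,\qquad D=r^--r^+,\qquad e_h=x_h-x_h^0,$$

$$H=\sum_hB_he_h^2,\qquad J=\sum_h\sigma_h^2(|e_h|+|e_{h'}|),$$

$$V^+(w)=\Gamma\sum_{w'}k(w,w')\{T(w')-T(w)\},\qquad V^-(w)=\sum_{w'}k(w',w)\{T(w)-T(w')\}.$$

Call a fixed vector $b$ *admissible* if $0\le b_i\le a_i$ for all $i$. For such $b$, and for an edge that swaps $i\in h$ and $j\in h'$, let

$$R_b=\frac12\sum_h\sum_{i\in h}b_i\{v_i-\psi(x_{h'})\},\qquad k_b(w,w')=\frac{b_ia_j}{2B_{h'}\rho_{h'}(w')}+\frac{b_ja_i}{2B_h\rho_h(w')}.$$

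Define $r_b^\pm$ from $k_b$ as in Section 3. Note that $0\le k_b\le k_a=k$.

**Lemma A.1.** *For every $w$ and every admissible $b$, the following hold.*

*(i) $c(\Gamma-1)H\le R_a-Z\le C(\Gamma-1)H$ and $J\le C\sqrt{\varepsilon H}$.*

*(ii) $r_b^--r_b^+=R_b+O(\varepsilon)$. In particular, $D\ge Z+c(\Gamma-1)H-C\varepsilon$.*

*(iii) $V^\pm\le C$, and $V^\pm-1=\mp2MR_{b^\pm}+O(J+\varepsilon)$ for two fixed admissible vectors $b^\pm$.*

*(iv) Along a directed path of edges on which $T$ increases by $\Delta$, the changes in $R_b$, $r^\pm$ and $V^\pm$ are at most $C\Delta$, $C(\Delta+\varepsilon)$ and $C\varepsilon(\Delta+1)$ in absolute value, respectively.*

*Proof.* (i) The vectors $w$ and $p$ have the same stratum totals, so $Z=-\sum_hB_he_h$. By (A.1) and Taylor's theorem, there are $\zeta_h\in[0,1]$ such that

$$R_a=\frac12\sum_hB_h\{1-x_h-\psi(x_{h'})\}=Z-\frac14\sum_hB_h\psi''(\zeta_h)e_{h'}^2 .$$

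On $[0,1]$, $-\psi''$ lies between $c(\Gamma-1)$ and $C(\Gamma-1)$, which gives the first claim. The bound on $J$ follows from the Cauchy–Schwarz inequality and $\sigma_h^2\le MB_h$.

(ii) Along an edge, $1/\rho_h$ changes by at most $(\Gamma-1)M/B_h$. Evaluating the denominators of $k_b(w,w')$ at $w$ instead of $w'$ therefore changes $r_b^+$ by $O(M)$ per stratum. Summing over the partner of each unit $i$ gives

$$r_b^-=\frac12\sum_h\sum_{i\in h}b_iv_i\{1-\psi(x_{h'})\},\qquad r_b^+=\frac12\sum_h\sum_{i\in h}b_i(1-v_i)\psi(x_{h'})+O(\varepsilon). \tag{A.2}$$

Subtracting proves the claim.

(iii) The same computation gives

$$V^-=\sum_h\beta_h^-\sum_{i\in h}a_i^2v_i,\qquad V^+=\sum_h\beta_h^+\sum_{i\in h}a_i^2(1-v_i)+O(\varepsilon), \tag{A.3}$$

where $\beta_h^-=\lambda_sB_{h'}(1-x_{h'})$ and $\beta_h^+=\Gamma\lambda_sB_{h'}x_{h'}$. These coefficients are bounded by $C$ and are $C$-Lipschitz in $(x_h,x_{h'})$. In particular, $V^\pm\le C$.

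By (A.1), the values of $\beta_h^-$ and $\beta_h^+$ at $x^0$ are $x_h^0$ and $1-x_h^0$. Replacing the coefficients by these values costs $O(J)$. Now subtract $1=\sum_hx_h^0(1-x_h^0)\sigma_h^2$, and use $1-x_h^0=\psi(x_{h'})+O(|e_{h'}|)$. This proves the claim with $b_i^-=x_h^0a_i^2/M$ and $b_i^+=(1-x_h^0)a_i^2/M$.

(iv) One edge changes $v_i$ and $v_j$ by one, $x_h$ by $a_i/B_h$, and $x_{h'}$ by $a_j/B_{h'}$. Since $B_h\asymp B_{h'}$, it changes $R_b$ and the explicit sums in (A.2) by $O(a_i+a_j)$. Since $\sigma_h^2\le MB_h$, it changes the explicit sums in (A.3) by $O(M(a_i+a_j))$. Add these bounds along the path. The $O(\varepsilon)$ remainders enter only at the two ends. ∎

**Lemma A.2.** *If $W\sim\nu\in\mathcal P_\Gamma$, $b$ is admissible and $g\ge0$, then*

$$E\{(r_b^--r_b^+)g\}\le E\Big[\Gamma\sum_{w'}k_b(W,w')\{g(w')-g(W)\}\Big].$$

*Under $Q$, equality holds for every real-valued $g$.*

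*Proof.* We have

$$E(r_b^-g)=\sum_{w\to w'}\nu(w')k_b(w,w')g(w')\le\Gamma\sum_{w\to w'}\nu(w)k_b(w,w')g(w').$$

Subtract $E(r_b^+g)$ from both sides. By (1), $Q(w')=\Gamma Q(w)$ on every edge, which gives equality under $Q$. ∎

The next lemma bounds $V^\pm-1$ under every $\nu$. Together with Lemma A.1(i), it shows that a design can move $V^\pm$ away from one only by making $T$ small.

**Lemma A.3.** *There is a function $X\ge0$ such that*

$$|V^\pm-1|\le C\{\varepsilon(X+Z_-)+J\}. \tag{A.4}$$

*For every $\nu\in\mathcal P_\Gamma$ and admissible $b$,*

$$EX\le C,\qquad E(R_b)_+\le C,\qquad EJ\le C(\varepsilon+\Gamma-1).$$

*Under $Q$, moreover, $E|D-Z|\le C\varepsilon$ and $E|V^\pm-1|\le C\varepsilon$.*

*Proof. Step 1: the bounds on $R_b$ and $V^\pm$.* Let $C_1\varepsilon$ bound the remainder in Lemma A.1(ii). Apply Lemma A.2 with $g=(R_b-C_1\varepsilon)_+$. The left side is at least $Eg^2$. By Lemma A.1(iii)–(iv), the right side is at most $C\,EV^+\le C$. Thus $E(R_b)_+\le C$.

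Next, $-R_b=R_{a-b}-R_a\le R_{a-b}-Z$, so

$$|R_b|\le(R_b)_++(R_{a-b})_++Z_- .$$

Lemma A.1(iii) now gives (A.4) with $X=1+\sum_{b\in\{b^+,b^-\}}\{(R_b)_++(R_{a-b})_+\}$, and $EX\le C$.

*Step 2: the bound on $J$.* Fix a half $h$ of stratum $s$. Put $b_i=a_i1\{i\in h\}$ and $g=\sum_{i\in s}b_i(w_i-p_i)=\pm B_he_h$. Because the totals of $w$ and $p$ agree,

$$G:=\sum_{j\in s}p_j(1-w_j)=\sum_{j\in s}(1-p_j)w_j\ge cn_s .$$

Using both expressions for $G$, we obtain

$$G\,(w_i-p_i)=\sum_{j\in s}\{w_i(1-w_j)(1-p_i)p_j-(1-w_i)w_jp_i(1-p_j)\}.$$

Multiply by $b_ig$, sum over $i$ and take expectations. In the first term, change variables by the swap $\tau$ of $i$ and $j$. This gives

$$E(Gg^2)=\sum_{i,j\in s}b_i\,E\big[(1-W_i)W_jp_i(1-p_j)\{\chi_{ij}(g+b_i-b_j)-g\}\big],$$

where

$$\chi_{ij}(w)=\frac{\nu(\tau w)(1-p_i)p_j}{\nu(w)p_i(1-p_j)}\in[\Gamma^{-2},\Gamma^2].$$

Since $b_j\ge0$, the right side is at most $n_s\{\Gamma^2MB_h+(\Gamma^2-1)B_hE|g|\}$. Using $E|g|\le(Eg^2)^{1/2}$ and solving for $Eg^2$, we find

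$$Ee_h^2\le C\{M/B_h+(\Gamma-1)^2\}. \tag{A.5}$$

Now $\sigma_h^2\sqrt{M/B_h}\le M\sigma_h\le CM$. Summing over the $2S$ halves gives $EJ\le C(\varepsilon+\Gamma-1)$.

*Step 3: the bounds under $Q$.* Under $Q$, we have $\chi_{ij}=1$ whenever $w_i=0$ and $w_j=1$. The term $(\Gamma-1)^2$ is then absent from (A.5), so $EJ\le C\varepsilon$ and $EH\le C\varepsilon$. Lemma A.1(i)–(ii) gives $E|D-Z|\le C\varepsilon$.

The equality in Lemma A.2, with $b=a$ and $g=R_a$, gives $ER_a^2\le C\varepsilon E|R_a|+C$. Hence $ER_a^2\le C$ and $E|Z|\le E|R_a|+C\,EH\le C$. Taking expectations in (A.4) finishes the proof. ∎

### A.3 Proof of Theorem 2

Fix $z$, and write $C_z$ for constants of the form $C(1+|z|)$. The function

$$f(x)=\frac{\Phi(\min\{x,z\})\,\bar\Phi(\max\{x,z\})}{\varphi(x)}$$

solves Stein's equation

$$xf(x)-f'(x)=1\{x>z\}-\bar\Phi(z), \tag{A.6}$$

where $f'(z)$ denotes the left derivative. It satisfies $0<f\le1$ and $|f'|\le1$ (Chen et al., 2011, Lemma 2.3).

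We need two further bounds. For $x\le z$, we have $f'(x)/f(x)=x+\varphi(x)/\Phi(x)$. By the standard Mills ratio inequalities, this lies in $(0,1+x_+]$, and it is at most $1/|x|$ when $x<0$. The case $x>z$ is the mirror image. Thus $|f'|/f\le1+|z|$ everywhere, and $|f'(x)|\le1/|x|$ when $|x|>|z|$. It follows that

$$f'(x)^2/f(x)\le1+|z|,\qquad |xf'(x)|\le1+|z|. \tag{A.7}$$

In particular, $xf(x)$ is $C_z$-Lipschitz. Integrating $f'$ with the help of (A.6), we obtain, for $0<\Delta\le2\varepsilon$,

$$f'(x)-1\{z-2\varepsilon<x\le z\}-C_z\varepsilon\ \le\ \frac{f(x+\Delta)-f(x)}{\Delta}\ \le\ f'(x)+C_z\varepsilon. \tag{A.8}$$

Every edge raises $Z$ by at most $2M\le2\varepsilon$, so (A.8) applies to all edges. Below, $f$ and $f'$ are evaluated at $Z$.

**Upper bound.** Let $\nu\in\mathcal P_\Gamma$. Lemma A.2 with $b=a$ and $g=f(Z)$, together with (A.8) and $V^+\le C$, gives

$$E(Df)\le E(V^+f')+C_z\varepsilon.$$

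By (A.6) and Lemma A.1(ii), and then by (A.4) and (A.7),

$$\begin{aligned}\nu(Z>z)-\bar\Phi(z)&\le C_z\varepsilon+E\{|f'|\,|V^+-1|-c(\Gamma-1)Hf\}\\&\le C_z\varepsilon+E\{C|f'|J-c(\Gamma-1)Hf\}.\end{aligned}$$

We bound the last expectation in two ways. By Lemma A.3, it is at most $C(\varepsilon+\Gamma-1)$. When $\Gamma>1$, we may instead use $J\le C\sqrt{\varepsilon H}$ and maximize over $H\ge0$, which gives

$$C|f'|J-c(\Gamma-1)Hf\le\frac{C\varepsilon f'^2}{(\Gamma-1)f}\le\frac{C_z\varepsilon}{\Gamma-1}.$$

Thus $\nu(Z>z)\le\bar\Phi(z)+C_z\eta$. Approaching $z$ from below gives the same bound for $\nu(Z\ge z)$.

**Lower bound.** Under $Q$, the equality in Lemma A.2 and the left side of (A.8) give

$$E(Df)\ge E\big[V^+\big(f'-1\{z-2\varepsilon<Z\le z\}\big)\big]-C_z\varepsilon.$$

By Lemma A.3, replacing $D$ by $Z$ and $V^+$ by one costs $O(\varepsilon)$. Equation (A.6) then gives $Q(Z>z-2\varepsilon)\ge\bar\Phi(z)-C_z\varepsilon$. Replacing $z$ by $z+2\varepsilon$ proves the first inequality of the theorem. The middle inequality holds because $Q\in\mathcal P_\Gamma$. ∎

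### A.4 Proof of Theorem 3

A subscript $t$ denotes evaluation at $w^{(t)}$. Put $F_t=\omega_tr_t^-$, and set $F=0$ just beyond the upper end of the path. By the definition of the weights, $F_{t+1}=\omega_tr_t^+$. Therefore

$$F_{t+1}=F_t-\omega_tD_t,\qquad \sum_{t\ge t_1}\omega_tD_t=F_{t_1}\quad\text{for every index }t_1. \tag{A.9}$$

**Part (i).** Let $z=Z(w)$. The claim is trivial for bounded $z$. By Lemma A.1(ii), we may thus assume that $D\ge z/4$ wherever $Z\ge z/2$. Then (A.9) gives $\sum_{t\ge0}\omega_t\le4F_0/z$. It also gives $F_t\ge F_0>0$ on the set $I=\{t\le0:Z_t\ge z/2\}$. Consequently,

$$\mathrm{pval}\le\frac4{z\Theta},\qquad\text{where }\Theta=\sum_{t\in I}\frac1{r_t^-}.$$

The downward path cannot stop in $I$, because $r^-\ge D>0$ there. The steps taken from points of $I$ therefore lower $Z$ by more than $z/2$ in total.

A downward step from $w^{(t)}$ lowers $Z$ by $V_t^-/r_t^-\le C/r_t^-$ in conditional expectation. Count this step only if $\sum_{t\le l\le0}1/r_l^-\le1$, a condition that is known before the step is drawn. The counted steps have expected total decrease at most $C$. If $\Theta\le1$, all steps from $I$ are counted, so Markov's inequality gives $\Pr(\Theta\le1)\le2C/z$. Hence $E(\mathrm{pval}\mid W=w)\le(4+2C)/z$.

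**Part (ii).** *Step 1: a deterministic starting point.* Suppose that $\varepsilon\to0$ and that the starting points satisfy

$$Z_0\to z\in\mathbb R,\qquad D_0\text{ is bounded},\qquad V_0^\pm\to1. \tag{A.10}$$

We claim that $\mathrm{pval}\le\bar\Phi(z)+o_P(1)$.

Put $r=r_0^-$. Then $r\ge V_0^-/(2M)\to\infty$, and $r_0^+=r-D_0=r\{1+o(1)\}$. Fix $y>|z|+2$. By Lemma A.1(iv), we have $r_t^\pm=r\{1+o(1)\}$ and $V_t^\pm=1+o(1)$, uniformly over all possible path points with $|Z_t-z|\le y+1$.

In this window the path does not stop. Each step has size at most $2\varepsilon$ and conditional mean size $\{1+o(1)\}/r$, so its conditional variance is $O(\varepsilon/r)$. In each direction, apply Doob's maximal inequality to the centered steps, stopped on leaving the window. With $t_1=\lceil yr\rceil$, it shows that the path reaches the indices $\pm t_1$ with probability tending to one, and that

$$\max_{|t|\le t_1}|Z_t-z-t/r|=o_P(1).$$

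By (A.9) and $D\ge Z-C\varepsilon$, uniformly for $|t|\le t_1$,

$$\frac{F_{t+1}}{F_t}=1-\frac{D_t}{r_t^-}\le\exp\Big\{-\frac{z+t/r+o_P(1)}r\Big\}.$$

Multiplying these bounds gives, uniformly in $t$,

$$\omega_t\le\{1+o_P(1)\}\frac{\varphi(z+t/r)}{\varphi(z)}\quad(0\le t\le t_1),\qquad \omega_t\ge\{1+o_P(1)\}\frac{\varphi(z+t/r)}{\varphi(z)}\quad(-t_1\le t<0).$$

With probability tending to one, $D_t\ge1$ for all $t\ge t_1$. In that case, (A.9) gives

$$\sum_{t\ge t_1}\omega_t\le F_{t_1}\le\{1+o_P(1)\}\,r\,\frac{\varphi(z+y)}{\varphi(z)}.$$

We now have an upper bound on $\sum_{t\ge0}\omega_t$ and a lower bound on $\sum_{t<0}\omega_t$. Passing from Riemann sums to integrals yields

$$\mathrm{pval}\le\frac{\bar\Phi(z)+\varphi(z+y)}{\bar\Phi(z-y)+\varphi(z+y)}+o_P(1).$$

Letting $y\to\infty$ proves the claim.

*Step 2: a random starting point.* Let $W\sim\nu\in\mathcal P_\Gamma$ and fix $y_0>0$. On the event $\{Z<-y_0\}$, trivially $\mathrm{pval}-\bar\Phi(Z)\le\Phi(-y_0)$.

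On the complementary event, $-y_0\le Z\le R_a$. Since $E(R_a)_+\le C$, both $Z$ and $D$ are bounded in probability on this event. Lemma A.1(i) also gives $E[(\Gamma-1)H\,1\{Z\ge-y_0\}]\le C(1+y_0)$. Combining our two bounds on $J$, we get

$$E[J\,1\{Z\ge-y_0\}]\le C\min\Big\{\varepsilon+\Gamma-1,\ \sqrt{\frac{\varepsilon(1+y_0)}{\Gamma-1}}\Big\}\to0,$$

where the second term is read as infinite when $\Gamma=1$. By (A.4), $V^\pm\to1$ in probability on the same event.

By passing to subsequences, Step 1 holds uniformly over starting points at which $|Z|+|D|$ is at most a given constant and $|V^\pm-1|$ is at most a given null sequence. Applying it conditionally on $W$ and then letting $y_0\to\infty$ gives

$$E\{\mathrm{pval}-\bar\Phi(Z)\}_+\to0. \tag{A.11}$$

Theorem 2 allows us to replace $\bar\Phi(Z)$ by $\bar p(T)$.

**Part (iii).** Since $Q(w')=\Gamma Q(w)$ on every edge, Theorem 1(ii) shows that $\mathrm{pval}$ is uniform under $Q$. In particular, its mean is $1/2$. By Theorem 2, $Z$ is asymptotically standard normal under $Q$, so $E\bar\Phi(Z)\to1/2$. Together with (A.11), this implies $E|\mathrm{pval}-\bar\Phi(Z)|\to0$. Theorem 2 again lets us replace $\bar\Phi(Z)$ by $\bar p(T)$. ∎

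### A.5 Proof of Corollary 1

Let $\mu_1$ and $\sigma_1$ be the values of $\mu$ and $\sigma$ at $\Gamma=1$. Each $d_i$ is within a factor $\Gamma$ of its value at $\Gamma=1$. Since $\sigma^2=\sum_s\min_x\sum_{i\in s}d_i(q_i-x)^2$, we have $\sigma_1^2/\sigma^2\in[\Gamma^{-1},\Gamma]$.

Let $\bar\Phi(z_\alpha)=\alpha$. By Theorem 2 at $\Gamma=1$, the permutation test has critical value $\mu_1+\sigma_1\{z_\alpha+o(1)\}$. By Theorem 2 at $\Gamma$, its worst-case size is

$$\bar\Phi\Big(\frac{\sigma_1}{\sigma}z_\alpha-\frac{\mu-\mu_1}{\sigma}\Big)+o(1). \tag{A.12}$$

Moreover,

$$\mu-\mu_1=\max_\theta\sum_s\sum_{i\in s}(q_i-\bar q_s)\{p_i(\theta)-m_s/n_s\}.$$

For every $\theta$, we have $|p_i(\theta)-m_s/n_s|\le C(\Gamma-1)$. For $\theta_i=1\{q_i>\bar q_s\}$, the two values of $p_i(\theta)$ in a stratum differ by at least $c(\Gamma-1)$. Hence $c\Lambda\le(\mu-\mu_1)/\sigma\le C\Lambda$.

Finally, $\sum_s\sum_{i\in s}|q_i-\bar q_s|\ge c\sigma^2/M$, so $\Lambda\ge c(\Gamma-1)/\varepsilon$. Along any subsequence on which $\Lambda$ is bounded, it follows that $\Gamma\to1$ and $\sigma_1/\sigma\to1$. All claims now follow from (A.12), by considering subsequences on which $\Lambda$ has a limit in $[0,\infty]$. ∎

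### A.6 Proof of Proposition 1

**Part (i).** We have $Q(T\ge t)\le p_R(t)\le\bar p(t)$, so the first claim follows from Theorem 2. A rejection then implies $\bar p(T)\le\alpha+o(1)$, and $\bar p(T)$ is a valid $p$-value.

**Part (ii).** *The small strata.* Identify an exposure vector with its pair of exposed units. The pairs $12$ and $13$ contribute $1$ to $T$, the pairs $14$ and $23$ contribute $0$, and the pairs $24$ and $34$ contribute $-1$. Let $\nu_+$, $\nu_0$ and $\nu_-$ be the probabilities of these three values under a $\Gamma$-symmetric distribution.

Swaps join $12$ to $24$ and $13$ to $34$, so $\nu_+\le\Gamma\nu_-$. They also join each of $12,13$ to each of $14,23$, so $\nu_+\le\Gamma\nu_0$. Thus $\nu_+\le\Gamma/(\Gamma+2)$, and

$$\nu_+-\nu_-\le(1-\Gamma^{-1})\nu_+\le\frac{\Gamma-1}{\Gamma+2}=:\mu^*.$$

Equality requires all six swap inequalities to be tight, which forces the distribution to be $\nu^*$. Every $Q_\theta$ satisfies $Q_\theta(12)Q_\theta(34)=Q_\theta(14)Q_\theta(23)$, and $\nu^*$ does not. By compactness, there is $\zeta>0$ such that the mean contribution under every $Q_\theta$ is at most $\mu^*-3\zeta$.

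*The large stratum.* Let $T_0$ be its contribution. Counting the swaps between consecutive levels of $T_0$ shows that every $\Gamma$-symmetric $\nu$ satisfies

$$(x+1)^2\,\nu(T_0=x+1)\le\Gamma(m-x)^2\,\nu(T_0=x).$$

Equality holds for the two-level distribution $Q^0$ of this stratum, so $T_0$ is stochastically largest under $Q^0$. By Theorem 2, $(T_0-\mu_0)/\sigma_0$ is asymptotically standard normal under $Q^0$, for some $\mu_0$ and some $\sigma_0\asymp\sqrt n$.

*Combining the strata.* Fix $z>z_\alpha$, and let

$$t=\mu_0+z\sigma_0+(S-1)(\mu^*-2\zeta).$$

In both cases of the proposition, $S\to\infty$. Under $Q_\theta$ the strata are independent. By Chebyshev's inequality, the small strata contribute at most $(S-1)(\mu^*-2\zeta)$ with probability tending to one, uniformly in $\theta$. Hence $p_R(t)\le\bar\Phi(z)+o(1)<\alpha$ for large $n$, and the test rejects whenever $T\ge t$.

Now let $\nu$ be the product of $Q^0$ and $S-1$ copies of $\nu^*$, which belongs to $\mathcal P_\Gamma$. Under $\nu$, the small strata contribute at least $(S-1)(\mu^*-\zeta)$ with probability tending to one. Therefore

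$$\nu(T\ge t)\ge\bar\Phi\Big(z-\frac{\zeta(S-1)}{\sigma_0}\Big)-o(1).$$

Taking $z$ sufficiently close to $z_\alpha$ proves both claims. ∎
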